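# Unserved Demand in Two-Stage Robust Networks: The Uniform Threshold for Centered Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-stage robust network design for the cardinality-restricted uncertainty set is protected when at most Γ of its $n$ uncertain demands deviate. We ask how much demand it leaves unserved when all $n$ demands deviate independently and $n$ is arbitrarily large compared with Γ.

We answer this question, in the limit of large Γ, for *centered* solutions: those that meet the nominal demand with every second-stage arc at half capacity. Two-way transshipment networks in which each node is stocked for its nominal demand are of this kind. For unit deviation bounds and identically distributed deviations, the worst-case expected unserved demand per node lies between $\Delta$ and $\Delta+1/\sqrt{2\Gamma}$, where $\Delta$ is the one-sided stop-loss distance from the deviation distribution to the uniform distribution on $[-1,1]$. No capacity is added, and the bound depends on neither the size nor the topology of the network. The loss therefore vanishes as Γ grows exactly when the deviations are dominated by the uniform distribution in increasing convex order. Without centeredness, increasing Γ does not improve the worst case.

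For centered solutions and independent deviations dominated by the uniform distribution on $[-(1-\varepsilon),1-\varepsilon]$, the loss per node is at most $1/(2\varepsilon\Gamma)$, and a budget of order $\sqrt{n\log(1/\delta)}/\varepsilon$ gives feasibility with probability $1-\delta$. The proofs bound the volume of the set of feasible demands by multiflows and random contraction.

## 1. Introduction

We study the performance of two-stage robust network designs under random demand. In the model of Atamtürk and Zhang (2007), capacities and the flows on a set $A$ of arcs are fixed first. Flows on the remaining arcs $B$ are chosen once the demand is known, and they must exist for every demand in an uncertainty set.

The cardinality-restricted set lets at most Γ demands differ from their nominal values. A random demand vector, however, typically deviates in every coordinate. Atamtürk and Zhang report that a solution computed with Γ = 2 was nevertheless feasible for all of their sampled scenarios with uniform demand. This suggests a general question: for which demand distributions does protection against a few deviations imply good service when all demands deviate? For the class of centered solutions we find a sharp answer, and the dividing line is the uniform distribution.

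Existing guarantees do not address this question. Atamtürk and Zhang (2007, Theorem 8) bound the probability of infeasibility for a different uncertainty set, by showing that this set contains the random demand with high probability. Bertsimas and Sim (2004) and Bertsimas et al. (2021) bound the violation probability of an individual robust constraint, whereas here there are exponentially many cut constraints. Prékopa and Boros (1991) bound the joint probability of these constraints for a given network. Cut counting (Karger 1999) requires all cuts to be large, while a robust design may give a node only the capacity needed for its own deviation. Replacing the network by trees (Räcke 2008) loses a logarithmic factor in capacity.

The closest results on unserved demand are in the process flexibility literature. They concern chains (Wang and Zhang 2015), random regular graphs (Li et al. 2026), or graphs in which sets of up to linear size expand (Chou et al. 2011, Chen et al. 2015). Our network is arbitrary. Robustness requires only that sets with at most Γ uncertain demands expand and that larger sets have cuts of capacity at least Γ.

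In §2, we define centered solutions and state the threshold theorem. In §3, we derive a volume inequality from a multiflow theorem. In §4, we use it to compare unserved demand with a random merging process. In §5, we treat general distributions and give lower bounds. In §6, we bound the probability of infeasibility. We close in §7 with the questions that remain open.

**Introductory Example.** Three networks show the range of possible behavior.

**Example 1.** There are $n$ customers whose nominal demands are met by first-stage deliveries. Their deviations $\xi_i$ are independent and uniform on $[-1,1]$. Each of the following designs withstands any Γ deviations.

(a) A depot holds Γ extra units and has an arc of capacity one to each customer. The unserved demand is $(\sum_i\xi_i^+-\Gamma)^+$, with expectation at least $n/4-\Gamma$.

(b) Add the reverse arcs, also of capacity one. The unserved demand falls to $(\sum_i\xi_i-\Gamma)^+$, with expectation $O(\sqrt n)$.

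(c) There is no depot. Each customer holds $\Gamma/n$ extra units, and each ordered pair of customers is joined by an arc of capacity $1/n$. A set of $pn$ customers can obtain $np(1-p)+p\Gamma$ extra units, and the $pn$ largest deviations sum to about $np(1-p)$.

For $\Gamma\ll n$, design (c) barely copes with uniform demand, for every $p$. We show that it is the worst centered design for every distribution, up to $1/\sqrt{2\Gamma}+\Gamma/n$ per node.

## 2. Unserved Demand of Robust Solutions

Consider a directed graph with nodes $V$, first-stage arcs $A$, and second-stage arcs $B$. Let $\delta^+(S)$ and $\delta^-(S)$ be the arcs entering and leaving $S\subseteq V$. For a vector $z$, write $z(S)=\sum_{i\in S}z_i$.

Fix a first-stage solution, with flows $x_A$ and installed second-stage capacities $c\in\mathbb R_+^B$. Write the demand as $\bar d+\xi$, where $\bar d$ is nominal, and put
$$F(S):=x_A(\delta_A^+(S))-x_A(\delta_A^-(S))+c(\delta_B^+(S))-\bar d(S).$$
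The net inflow at each node must be at least its demand. By the max-flow min-cut theorem, the least total demand that must be left unserved is
$$\Phi(\xi):=\max_{S\subseteq V}\{\xi(S)-F(S)\}.\tag{1}$$
The demand is feasible if and only if $\Phi(\xi)=0$.

Let $h\in\mathbb R_+^V\setminus\{0\}$ be the vector of deviation bounds. Set $N=\{i:h_i>0\}$, $n=|N|$, and $\sigma=\|h\|_2$.

**Definition 1.** For $\Lambda>0$, the solution is *Λ-robust* if
$$F(S)\ge\min\{h(S),\Lambda\}\quad\text{for all }S\subseteq V.\tag{2}$$

**Remark 1.** The cardinality-restricted set $\mathcal U_C$ allows $|\xi_i|\le h_i$ with at most Γ nonzero deviations, where $\Gamma\in\{1,\dots,n\}$. By (1), a solution is robust for $\mathcal U_C$ exactly when each $F(S)$ is at least the sum of the $\min\{\Gamma,|S|\}$ largest $h_i$ in $S$. This implies (2) with Λ equal to the sum of the Γ smallest positive $h_i$. For $h\in\{0,1\}^V$, it is equivalent to (2) with $\Lambda=\Gamma$.

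Let $s_i$ be the surplus at node $i$ under nominal demand when every second-stage arc runs at half capacity:
$$s_i:=x_A(\delta_A^+(i))-x_A(\delta_A^-(i))+\tfrac12c(\delta_B^+(i))-\tfrac12c(\delta_B^-(i))-\bar d_i .$$

**Definition 2.** The solution is *centered* if $s\ge0$.

In particular, a solution is centered if the first-stage flows cover the nominal demand and opposite second-stage arcs have equal capacities. Designs (b) and (c) of Example 1 are centered. Design (a) is not centered when $n>2\Gamma$.

**Observation 1.** Replace each second-stage arc by an undirected edge with half its capacity. Denote the resulting capacities by $w$ and the undirected cuts by $\delta(S)$. Then
$$F(S)=s(S)+w(\delta(S)).\tag{3}$$

Throughout, $U$ is uniform on $[-1,1]$. For an integrable random variable $X$ and $b\ge0$, define
$$\Delta(X,b):=\sup_{t\in\mathbb R}\big\{\mathrm E(X-t)^+-\mathrm E(bU-t)^+\big\}\ \ge 0.$$
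The equality $\Delta(X,b)=0$ means that $X$ is dominated by $bU$ in *increasing convex order*. Equivalently, $\mathrm Ef(X)\le \mathrm Ef(bU)$ for every nondecreasing convex $f$ (Shaked and Shanthikumar 2007, §4.A).

**Theorem 1.** *Let $h\in\{0,1\}^V$. Let $\xi_i$, $i\in N$, be independent copies of an integrable random variable $X$, and let $\xi_i=0$ for $i\notin N$.*

*(i) Every centered solution that is robust for $\mathcal U_C$ satisfies*
$$\frac{\mathrm E\,\Phi(\xi)}{n}\le\Delta(X,1)+\frac1{\sqrt{2\Gamma}}.$$

*(ii) For every $n\ge\Gamma$, design (c) of Example 1 is centered and robust for $\mathcal U_C$, and it satisfies*
$$\frac{\mathrm E\,\Phi(\xi)}{n}\ge\Delta(X,1)-\frac\Gamma n .$$

The proof is given in §5, after the more general Theorem 8.

**Remark 2.** We have $\Delta(X,b)=0$ in two important cases.

First, let $X$ be symmetric and unimodal on $[-b,b]$. By Khinchine's representation, $X$ is distributed as $YU$ with $Y\in[0,b]$ independent of $U$ (Dharmadhikari and Joag-Dev 1988). The function $y\mapsto\mathrm E(yU-t)^+$ is even and convex, and hence is largest at $y=b$.

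Second, let $X$ have mean zero and $|X|\le b/2$. Convexity and Jensen's inequality give
$$\mathrm E(X-t)^+\le \mathrm E\big(\tfrac b2\operatorname{sign}U-t\big)^+\le\mathrm E(bU-t)^+.$$

In contrast, if $X=\pm1$ with equal probabilities, then $\Delta(X,1)=1/4$.

**Remark 3.** Centeredness cannot be dropped. Every robust solution has $F\ge0$, and thus $\mathrm E\Phi\le n\mathrm EX^+$. Design (a) has $\mathrm E\Phi\ge n\mathrm EX^+-\Gamma$. Over all robust solutions and all $n$, the worst loss per node is therefore $\mathrm EX^+$, whatever the value of Γ.

## 3. Multiflows and the Volume of Feasible Demands

From now on, unless stated otherwise, the solution is centered and Λ-robust. Let
$$Z:=\{z\in\mathbb R^V:|z(S)|\le F(S)\text{ for all }S\subseteq V\}.$$
This is a symmetric polytope, and each of its points is a feasible deviation. Let $\eta$ have independent coordinates, with $\eta_i$ uniform on $[-h_i,h_i]$. For $a\in\mathbb R_+^V$, write $[-a,a]$ for the box $\prod_i[-a_i,a_i]$.

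A *grouping* $\mathcal C$ is a family of disjoint nonempty subsets of $N$, called groups. Define $\Sigma_{\mathcal C}:\mathbb R^V\to\mathbb R^{\mathcal C}$ by $\Sigma_{\mathcal C}z=(z(C))_{C\in\mathcal C}$. A *link* is an unordered pair of distinct elements of $\mathcal C\cup\{0\}$, where $0$ is an additional root. Each link $e$ determines a vector $\chi_e\in\mathbb R^{\mathcal C}$, a smaller grouping $\mathcal C/e$, and a linear map $T_e:\mathbb R^{\mathcal C}\to\mathbb R^{\mathcal C/e}$.

- For $e=CD$, the vector $\chi_e$ is the difference of the unit vectors of $C$ and $D$, in either order. The grouping $\mathcal C/e$ merges $C$ and $D$, and $T_e$ adds their coordinates.
- For $e=C0$, the vector $\chi_e$ is the unit vector of $C$. The grouping $\mathcal C/e$ omits $C$, and $T_e$ deletes its coordinate.

In both cases, $T_e\Sigma_{\mathcal C}=\Sigma_{\mathcal C/e}$.

We use the fractional form of the theorem of Lovász (1976) and Cherkassky (1977); see Schrijver (2003, Chapter 73). Consider an undirected graph with nonnegative capacities and at least two terminals. The theorem states that one can assign nonnegative weights to paths between distinct terminals, within the capacities, with the following property. For every terminal simultaneously, the total weight of the paths ending there equals the minimum capacity of a cut separating it from the other terminals.

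**Lemma 2.** *Let $0\le v\le h$ vanish outside the groups of a nonempty grouping $\mathcal C$, and suppose $v(C)\le\Lambda$ for all $C\in\mathcal C$. There are link weights $H_e\ge0$ such that*
$$\sum_{e\ni C}H_e=v(C)\quad\text{for all }C\in\mathcal C,\tag{4}$$
$$W:=\sum_eH_e[-\chi_e,\chi_e]\ \subseteq\ \Sigma_{\mathcal C}\big(Z\cap[-v,v]\big),\tag{5}$$
*where $W$ is a Minkowski sum of line segments.*

**Proof.** Start with the undirected graph of Observation 1. Join the root $0$ to each $i\in V$ by an edge of capacity $s_i\ge0$. For each group $C$, add a node $t_C$ and join it to each $i\in C$ by an edge of capacity $v_i$. The terminals are $0$ and the nodes $t_C$.

A cut separating $t_C$ from the other terminals has one side $\{t_C\}\cup S$ with $S\subseteq V$. By (2) and (3), its capacity is
$$F(S)+v(C\setminus S)+v(S\setminus C)\ge\min\{h(S),\Lambda\}+v(C\setminus S)\ge v(C).$$
Equality holds for $S=\varnothing$. Apply the Lovász–Cherkassky theorem, and let $H_e$ be the total weight of the paths between the two terminals of $e$. This gives (4).

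Given numbers $\theta_e\in[-1,1]$, multiply the weights of the paths of $e$ by $|\theta_e|$. Orient these paths so that they deliver the vector $\theta_eH_e\chi_e$ to the nodes $t_C$. The sum over all links is a flow that respects the capacities and is conserved on $V$.

Let $z_i$ be the net flow from $i\in C$ to $t_C$, and let $z_i=0$ outside the groups. Then $z\in[-v,v]$ and $\Sigma_{\mathcal C}z=\sum_e\theta_eH_e\chi_e$. Conservation on $S$ gives $|z(S)|\le s(S)+w(\delta(S))$, so $z\in Z$. ∎

The next lemma is the usual deletion–contraction step for volumes of zonotopes (Shephard 1974). We give $\mathbb R^0$ volume one.

**Lemma 3.** *For every nonempty compact convex $K\subset\mathbb R^{\mathcal C}$ and $\alpha\ge0$,*
$$\operatorname{vol}(K+\alpha W)\ge\operatorname{vol}K+2\alpha\sum_eH_e\operatorname{vol}(T_eK).$$

**Proof.** For a group $C\in e$, the map $z\mapsto(z_C,T_ez)$ preserves volume and sends $\chi_e$ to $(\pm1,0)$. Adding the segment $\alpha H_e[-\chi_e,\chi_e]$ thus lengthens each nonempty fiber of $T_e$ by $2\alpha H_e$. It increases the volume by $2\alpha H_e\operatorname{vol}(T_eK)$. Add the segments one at a time, noting that every intermediate set contains $K$. ∎

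These lemmas already show that the feasible deviations fill the box up to a factor $e^{-1/\Gamma}$ per coordinate when the deviation bounds are equal. The argument resembles the contraction method of Karger and Stein (1996), but it selects a new multiflow after each contraction. Since $\operatorname{vol}Z$ is proportional to a weighted count of spanning trees, it is also related to lower bounds on that count in terms of connectivity (Ok and Thomassen 2017). Here we need the part of $Z$ that lies inside a box.

**Theorem 4.** *If the solution is centered and Λ-robust and $\max_ih_i\le\Lambda$, then $\operatorname{Prob}(\eta\in Z)\ge\exp(-h(V)/\Lambda)$.*

**Proof.** For a grouping $\mathcal C$, let $h^{\mathcal C}$ equal $h$ on the groups and zero elsewhere. Put
$$K_{\mathcal C}=\Sigma_{\mathcal C}(Z\cap[-h^{\mathcal C},h^{\mathcal C}]),\qquad \nu_C=\min\{h(C),\Lambda\},\qquad f(x)=x\exp(-x/\Lambda).$$
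We prove that $\operatorname{vol}K_{\mathcal C}\ge P_{\mathcal C}:=\prod_{C}2f(\nu_C)$ by induction on $k=|\mathcal C|$. The case $k=0$ is immediate.

Apply Lemma 2 with $v_i=h_i\nu_C/h(C)$ for $i\in C$. Then $W\subseteq K_{\mathcal C}$, so $(1-\alpha)K_{\mathcal C}+\alpha W\subseteq K_{\mathcal C}$ for $0<\alpha<1$. Apply Lemma 3 to $(1-\alpha)K_{\mathcal C}$ and compare first-order terms as $\alpha\downarrow0$. Since $T_eK_{\mathcal C}\supseteq K_{\mathcal C/e}$, we obtain
$$k\operatorname{vol}K_{\mathcal C}\ge2\sum_eH_e\operatorname{vol}(T_eK_{\mathcal C})\ge 2\sum_eH_eP_{\mathcal C/e}.$$
The function $f$ is maximized at Λ, so $f(\nu_{C\cup D})\ge f(\nu_C+\nu_D)$. Consequently,
$$\frac{2P_{\mathcal C/CD}}{P_{\mathcal C}}\ge\frac{f(\nu_C+\nu_D)}{f(\nu_C)f(\nu_D)}=\frac1{\nu_C}+\frac1{\nu_D},\qquad \frac{2P_{\mathcal C/C0}}{P_{\mathcal C}}\ge\frac1{\nu_C}.$$
By (4), $2\sum_eH_eP_{\mathcal C/e}\ge kP_{\mathcal C}$, which completes the induction. Now take the grouping of $N$ into singletons and divide by $\prod_{i\in N}2h_i$. ∎

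## 4. Comparison with a Merging Process

We now let the box shrink while the groups merge. This turns the volume recursion into a stochastic upper bound on the distance from $\eta$ to any multiple of $Z$. Distances, denoted $\operatorname{dist}$, are in the $\ell_1$ norm.

### 4.1. The Process

A *state* is a pair $\omega=(\mathcal C,a)$, where $a\in\mathbb R_+^V$ is positive exactly on the groups of $\mathcal C$. Its *total width* is $L(\omega)=a(V)$. For each group, define
$$m_C=\max_{i\in C}\frac{a_i}{h_i},\qquad b_C=\frac{a(C)}\Lambda,\qquad g_C=\max\{m_C,b_C\}.$$
Set $v_i=a_i/g_C$ for $i\in C$, and $v_i=0$ outside the groups. This vector satisfies the hypotheses of Lemma 2. Choose the weights $H$ of least Euclidean norm that satisfy that lemma. This choice depends only on $(\mathcal C,v)$, and it is semialgebraic and hence measurable.

Between jumps, the state moves along $\omega_t=(\mathcal C,a-tv)$. Each $g_C$ decreases at unit rate, while $v$ and $H$ remain constant. In a state $(\mathcal C,a)$, the link $e$ causes a jump at rate
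$$q_e=H_e\sum_{C\in e\cap\mathcal C}\frac1{a(C)}.$$
The new state $\omega/e$ has grouping $\mathcal C/e$. The vector $a$ is unchanged, except that it is set to zero on $C$ when $e=C0$. The state with no groups is absorbing.

By (4), $\sum_eq_e(\omega_t)=\sum_C1/(g_C-t)$, where $g_C$ is evaluated at $\omega$. For $t<t^*:=\min_Cg_C$, the probability of no jump by time $t$ is therefore
$$R(t)=\prod_C\Big(1-\frac t{g_C}\Big)=\prod_C\frac{a(C)-tv(C)}{a(C)}.\tag{6}$$
Thus a jump occurs before $t^*$ almost surely. Each jump reduces the number of groups by one. We obtain a right-continuous Markov process $(X_t)_{t\ge0}$ with at most $n$ jumps.

**Theorem 5.** *Start the process from the grouping of $N$ into singletons, with $a=h$. For all $\tau,r\ge0$,*
$$\operatorname{Prob}\big(\operatorname{dist}(\eta,\tau Z)\le r\big)\ge\operatorname{Prob}\big(L(X_\tau)\le r\big).$$

**Proof.** Fix $r$ and let $Y_\tau=\tau Z+\{z:\|z\|_1\le r\}$. For a state $\omega=(\mathcal C,a)$, define
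$$K(\omega,\tau)=\Sigma_{\mathcal C}(Y_\tau\cap[-a,a]),\qquad p(\omega,\tau)=\frac{\operatorname{vol}K(\omega,\tau)}{\prod_C2a(C)}.$$
We show that $p(\omega,\tau)\ge\operatorname{Prob}_\omega(L(X_\tau)\le r)$ for all $\omega$ and $\tau$, by induction on $|\mathcal C|$. At the specified initial state, this is the theorem. If there are no groups, both sides equal one.

Let $\bar t=\min\{\tau,t^*\}$. For $0\le t\le\bar t$, put
$$K_t=\Sigma_{\mathcal C}\big(Y_{\tau-t}\cap[-(a-tv),a-tv]\big).$$
For $t<t'$, we have $Y_{\tau-t}=Y_{\tau-t'}+(t'-t)Z$. Hence (5) gives
$$K_t\supseteq K_{t'}+(t'-t)W.$$
In particular, $\operatorname{vol}(T_eK_t)$ is nonincreasing in $t$, and so is Riemann integrable. Apply Lemma 3 on each interval of a subdivision of $[0,\bar t\,]$, sum, and refine the subdivision. This yields
$$\operatorname{vol}K_0\ge\operatorname{vol}K_{\bar t}+\int_0^{\bar t}\sum_e2H_e\operatorname{vol}(T_eK_t)\,dt.\tag{7}$$

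For $t<\bar t$, we have $T_eK_t\supseteq K(\omega_t/e,\tau-t)$. Merging groups of widths $x$ and $y$ replaces the factor $(2x)(2y)$ in the denominator of $p$ by $2(x+y)$. Deleting a group of width $x$ removes the factor $2x$. The resulting coefficients are exactly the jump rates:
$$2H_e\frac{2(x+y)}{(2x)(2y)}=H_e\Big(\frac1x+\frac1y\Big),\qquad \frac{2H_e}{2x}=\frac{H_e}x.$$
Dividing (7) by $\prod_C2a(C)$ and using (6), we obtain
$$p(\omega,\tau)\ge R(\tau)\,p(\omega_\tau,0)+\int_0^{\bar t}R(t)\sum_eq_e(\omega_t)\,p(\omega_t/e,\tau-t)\,dt,$$
where the first term is omitted if $\tau\ge t^*$.

If $\tau<t^*$ and $L(\omega_\tau)\le r$, the box of $\omega_\tau$ lies in $Y_0$, so $p(\omega_\tau,0)=1$. Apply the induction hypothesis inside the integral. The resulting lower bound is $\operatorname{Prob}_\omega(L(X_\tau)\le r)$, decomposed according to the first jump. ∎

### 4.2. Two Supermartingales

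The process depends on the network through $H$. The following functions control it for every choice of $H$ satisfying (4).

**Lemma 6.** *Let $\varphi(x)=\sinh(x)/x$ and $\lambda>0$. The functions*
$$Q(\omega)=\sum_Ca(C)^2,\qquad M_\lambda(\omega)=\prod_C\varphi(\lambda a(C))$$
*are supermartingales along $(X_t)$.*

**Proof.** For $\Psi\in\{Q,M_\lambda\}$, consider the drift
$$\frac d{dt}\Psi(\omega_t)\Big|_{t=0}+\sum_eq_e(\omega)\big(\Psi(\omega/e)-\Psi(\omega)\big).$$
By (4), it is a sum of contributions from the links.

For $Q$, a link between groups of widths $x$ and $y$ contributes
$$H_e\big[-2x-2y+(1/x+1/y)\,2xy\big]=0.$$
A link from a group of width $x$ to the root contributes $-3H_ex\le0$.

For $M_\lambda$, put $x=\lambda a(C)$ and $y=\lambda a(D)$, and note that $\varphi'(x)+\varphi(x)/x=\cosh(x)/x$. The link $CD$ contributes a nonnegative multiple of
$$-\varphi'(x)\varphi(y)-\varphi(x)\varphi'(y)+\Big(\frac1x+\frac1y\Big)\big(\varphi(x+y)-\varphi(x)\varphi(y)\big),$$
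which equals
$$\frac{\sinh(x+y)-\cosh x\sinh y-\sinh x\cosh y}{xy}=0.$$
The link $C0$ contributes a nonnegative multiple of $-\varphi'(x)+(1-\varphi(x))/x=(1-\cosh x)/x\le0$.

Both drifts are thus nonpositive. Since $R'=-R\sum_eq_e$, integration gives, for $t<t^*$,
$$R(t)\Psi(\omega_t)+\int_0^tR(u)\sum_eq_e(\omega_u)\Psi(\omega_u/e)\,du\le\Psi(\omega).$$
Because $\Psi\ge0$, conditioning on the first jump and induction on $|\mathcal C|$ give $\mathrm E_\omega\Psi(X_t)\le\Psi(\omega)$ for all $t$. The Markov property completes the proof. ∎

### 4.3. Bounds for Uniform Demand

**Theorem 7.** *For a centered Λ-robust solution and all $\varepsilon,x>0$,*
$$\mathrm E\operatorname{dist}(\eta,(1+\varepsilon)Z)\le\frac{\sigma^2}{\varepsilon\Lambda},\tag{8}$$
$$\operatorname{Prob}\Big(\eta\notin\Big(1+\frac{\sigma(x+3)}\Lambda\Big)Z\Big)\le\exp(-3x^2/2).\tag{9}$$

**Proof.** Start the process as in Theorem 5. Write $L_t=L(X_t)$, which is nonincreasing, and let $k_t$ be the number of groups at time $t$.

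*Claim.* For $1\le t<t'$,
$$L_{t'}\le L_t-\Lambda\int_t^{t'}k_u\,du.\tag{10}$$

To prove the claim, we check that every group satisfies $m_C\le\max\{1-t,b_C\}$ at time $t$. This holds initially, when $m_C=1$. Between jumps, the ratio $m_C/b_C$ is constant, and if it exceeds one, then $m_C=g_C$ decreases at unit rate. At a merger, the values $b_C$ add and the values $m_C$ are replaced by their maximum. Thus the inequality persists. For $t\ge1$, it gives $g_C=b_C$, and hence $v(C)=\Lambda$. Jumps do not increase $L_t$, so (10) follows.

*Proof of (8).* Let $\ell(t)=\mathrm EL_t$. We have $L_t^2\le k_tQ(X_t)$. The Cauchy–Schwarz inequality and Lemma 6 give
$$\ell(t)^2\le \mathrm Ek_t\cdot\mathrm EQ(X_t)\le\sigma^2\,\mathrm Ek_t.$$
By (10), $\ell'(t)\le-\Lambda\ell(t)^2/\sigma^2$ for almost every $t\ge1$. If $\ell(1+\varepsilon)>0$, the nondecreasing function $1/\ell$ therefore increases by at least $\varepsilon\Lambda/\sigma^2$ on $[1,1+\varepsilon]$. In either case, $\ell(1+\varepsilon)\le\sigma^2/(\varepsilon\Lambda)$. Theorem 5 now gives (8).

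*Proof of (9).* Let $\psi=\log\varphi$. We first verify that
$$y\le\psi(y)+\sqrt{6\psi(y)}\quad\text{for }y\ge0.\tag{11}$$
The solution of $z+\sqrt{6z}=y$ is $z(y)=3+y-\sqrt{9+6y}$. Since $z(0)=\psi(0)=0$, it suffices to observe that
$$z'(y)=1-\frac3{\sqrt{9+6y}}\le\frac y{3+y}\le\coth y-\frac1y=\psi'(y).$$
The second inequality is equivalent to
$$(2y-3)\exp(2y)+2y^2+4y+3=\sum_{j\ge4}\frac{(j-3)(2y)^j}{j!}\ge0.$$

Set $\lambda=3x/\sigma$ and $\kappa=3x^2$. Since $\varphi(y)\le\exp(y^2/6)$, the maximal inequality for nonnegative supermartingales gives
$$\operatorname{Prob}\Big(\sup_t\log M_\lambda(X_t)>\kappa\Big)\le\exp(\lambda^2\sigma^2/6-\kappa)=\exp(-3x^2/2).$$
Outside this event, (11) and the Cauchy–Schwarz inequality imply $\lambda L_t\le\kappa+\sqrt{6\kappa k_t}$ for all $t$.

Put $l_0=0$ and $l_j=(\kappa+\sqrt{6\kappa j})/\lambda$ for $j\ge1$. Whenever $L_t>l_{j-1}$, there are at least $j$ groups. By (10), the time after $t=1$ that $L_t$ spends in $(l_{j-1},l_j]$ is at most $(l_j-l_{j-1})/(j\Lambda)$. Moreover,
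$$\sum_{j\ge1}\frac{\sqrt j-\sqrt{j-1}}j\le1+\int_1^\infty\frac{dy}{2y^{3/2}}=2.$$
The time after $t=1$ during which $L_t>0$ is thus at most
$$\frac{\kappa+2\sqrt{6\kappa}}{\lambda\Lambda}=\frac{\sigma(x+2\sqrt2)}\Lambda<\frac{\sigma(x+3)}\Lambda.$$
Theorem 5 with $r=0$ gives (9). ∎

## 5. General Demand Distributions

We pass from uniform to arbitrary independent deviations by replacing one coordinate at a time, as in Lindeberg's method.

**Theorem 8.** *Let the solution be centered and Λ-robust, and let $\xi_i$, $i\in V$, be independent and integrable. Then*
$$\mathrm E\,\Phi(\xi)\le\sum_{i\in V}\Delta(\xi_i,h_i)+\sigma\sqrt{\frac{h(V)}{2\Lambda}},\tag{12}$$
*and, for $0<\varepsilon\le1$,*
$$\mathrm E\,\Phi(\xi)\le\sum_{i\in V}\Delta(\xi_i,(1-\varepsilon)h_i)+\frac{\sigma^2}{2\varepsilon\Lambda}.\tag{13}$$

**Proof.** Fix all coordinates except $\xi_i$, and split the maximum in (1) according to whether $i\in S$. This shows that $\Phi=\alpha+(\xi_i-t)^+$, where $\alpha$ and $t$ depend only on the other coordinates. Take $\eta$ independent of $\xi$ and replace the coordinates successively. For every $\beta\ge0$, we obtain
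$$\mathrm E\,\Phi(\xi)\le\sum_i\Delta(\xi_i,\beta h_i)+\mathrm E\,\Phi(\beta\eta).\tag{14}$$

For $y\in\mathbb R^V$ and $z\in Z$, we have $\Phi(y)\le\sum_i(y_i-z_i)^+$. Adding the same inequality for $-y$ and $-z$ gives $\Phi(y)+\Phi(-y)\le\operatorname{dist}(y,Z)$. The vector $\eta$ is symmetric, and $(1-\varepsilon)(1+\varepsilon)Z\subseteq Z$. Hence, by (8),
$$\mathrm E\,\Phi((1-\varepsilon)\eta)\le\tfrac12\mathrm E\operatorname{dist}(\eta,(1+\varepsilon)Z)\le\frac{\sigma^2}{2\varepsilon\Lambda}.$$
Together with (14), this proves (13).

Next, $\Phi(\eta)\le\Phi((1-\varepsilon)\eta)+\varepsilon\sum_i\eta_i^+$, so
$$\mathrm E\,\Phi(\eta)\le\frac{\sigma^2}{2\varepsilon\Lambda}+\frac{\varepsilon h(V)}4.$$
This bound also holds for $\varepsilon>1$, because $\Phi(\eta)\le\sum_i\eta_i^+$. Minimize over $\varepsilon>0$ and use (14) with $\beta=1$ to obtain (12). ∎

**Proof of Theorem 1.** Part (i) is (12) with $\sigma^2=h(V)=n$ and $\Lambda=\Gamma$.

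For part (ii), design (c) has $s_i=\Gamma/n\ge0$ and $F(S)=k(n-k+\Gamma)/n$ when $|S|=k$. This is at least $k$ for $k\le\Gamma$. It is concave in $k$ and equals Γ at $k=\Gamma$ and at $k=n$. Thus (2) holds.

Fix $t$, and let $S=\{i:\xi_i>t\}$ and $p=\operatorname{Prob}(X>t)$. Then
$$\mathrm E\,\xi(S)=n\big(\mathrm E(X-t)^++tp\big),\qquad\mathrm EF(S)=(n-1)p(1-p)+\Gamma p.$$
Also,
$$\mathrm E(U-t)^+\ge\mathrm E\big[(U-t)\mathbf 1\{U>1-2p\}\big]=p(1-p)-tp.$$
Therefore $\mathrm E\Phi(\xi)\ge n[\mathrm E(X-t)^+-\mathrm E(U-t)^+]-\Gamma$. Take the supremum over $t$. ∎

**Remark 4.** For unit deviation bounds and fixed $\varepsilon\le1/2$, the order $n/\Gamma$ in (13) is best possible. Use design (b) with $n=(24\Gamma)^2$ and $\xi=(1-\varepsilon)\eta$. The sum $Y=\xi(V)$ is symmetric and satisfies $\mathrm EY^4\le3(\mathrm EY^2)^2$. Hölder's inequality gives $\mathrm E|Y|\ge\sqrt{\mathrm EY^2/3}\ge\sqrt n/6$. Hence
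$$\mathrm E\,\Phi(\xi)\ge\frac{\sqrt n}{12}-\Gamma=\frac n{576\,\Gamma}.$$
Disjoint copies give arbitrarily large examples. The calculation also applies when $\varepsilon=0$.

**Remark 5.** For $\mathcal U_C$ with unequal deviation bounds, the error need not depend on the smallest $h_i$. Let $\theta=\|h\|_\infty\Gamma^{-1/3}$, and replace every $h_i<\theta$ by zero. Then (2) holds with $\Lambda=\Gamma\theta$. Since $\Delta(X,0)\le\Delta(X,b)+b/4$ and $1/4+1/\sqrt2<1$, inequality (12) shows that every centered solution robust for $\mathcal U_C$ satisfies
$$\mathrm E\,\Phi(\xi)\le\sum_i\Delta(\xi_i,h_i)+n\|h\|_\infty\Gamma^{-1/3}.$$

**Remark 6.** Theorem 8 extends to noncentered Λ-robust solutions if $\sum_i(-s_i)^+$ is added to both bounds. Replacing $s$ by $s^+$ in (3) preserves (2) and decreases $\Phi$ by at most this amount.

## 6. Probability of Infeasibility

With a larger budget, the same threshold determines whether all demand is served with high probability.

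**Theorem 9.** *Let the solution be centered and Λ-robust, and let $0<\varepsilon<1$ satisfy $\varepsilon\Lambda>3\sigma$. If the $\xi_i$ are independent and integrable, with $\Delta(\xi_i,(1-\varepsilon)h_i)=0$ for all $i\in V$, then*
$$\operatorname{Prob}(\Phi(\xi)>0)\le\exp\Big(1-\frac32\Big(\frac{\varepsilon\Lambda}\sigma-3\Big)^2\Big).$$

**Proof.** We transfer (9) through the convex order by a standard tail comparison (see Pinelis 1998). Define
$$\rho(z)=\max_{S:F(S)>0}\frac{z(S)}{F(S)},\qquad J(z)=\frac\Lambda\sigma(\rho(z)-1)-3,\qquad x_0=\frac{\varepsilon\Lambda}\sigma-3>0.$$
By (9) and the convexity of $x\mapsto(x^+)^2$, for every real $x$,
$$\operatorname{Prob}(J(\eta)>x)\le\exp\big(-\tfrac32(x^+)^2\big)\le\exp\big(-\tfrac32x_0^2-3x_0(x-x_0)\big).\tag{15}$$

Put $\xi'=\xi/(1-\varepsilon)$. Each $\xi_i'$ is dominated by $\eta_i$ in increasing convex order, and $J$ is nondecreasing and convex. Replacing coordinates successively gives $\mathrm E(J(\xi')-t)^+\le\mathrm E(J(\eta)-t)^+$ for all $t$.

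A set with $F(S)=0$ is disjoint from $N$, by (2). Its constraint holds almost surely, because $\Delta(\xi_i,0)=0$ implies $\xi_i\le0$. Infeasibility therefore implies $\rho(\xi')>1/(1-\varepsilon)>1+\varepsilon$, and so $J(\xi')>x_0$.

Take $t=x_0-1/(3x_0)$. Markov's inequality and integration of (15) over $x\ge t$ give
$$\operatorname{Prob}(J(\xi')>x_0)\le3x_0\,\mathrm E(J(\eta)-t)^+\le\exp(1-3x_0^2/2).\qquad∎$$

**Remark 7.** For unit deviation bounds, Theorem 9 gives feasibility with probability at least $1-\delta$ when
$$\Gamma\ge\frac{\sqrt n}\varepsilon\Big(3+\sqrt{\tfrac23\big(1+\log(1/\delta)\big)}\Big).$$
By Remark 2, it covers symmetric unimodal deviations bounded by $1-\varepsilon$, and arbitrary mean-zero deviations bounded by $(1-\varepsilon)/2$.

Neither the constant $1$ nor the constant $1/2$ can be increased. Suppose that $\Delta(X,1)>0$ and $\Gamma=o(n)$. Apply the law of large numbers to the set $S$ in the proof of Theorem 1(ii), with $t$ chosen so that $\mathrm E(X-t)^+>\mathrm E(U-t)^+$. It shows that design (c) is infeasible with probability tending to one. Taking $t=0$ covers $X=bU$ with $b>1$, and $X=\pm b$ with $b>1/2$.

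The order $\sqrt n$ is also necessary. If $\Gamma=o(\sqrt n)$ and $\xi=(1-\varepsilon)\eta$, the central limit theorem shows that design (b) is infeasible with probability tending to $1/2$.

## 7. Conclusion

We determined which independent demand distributions a centered robust solution is guaranteed to serve. For unit deviation bounds and identically distributed deviations, the worst expected loss per node converges, as Γ grows, to the one-sided stop-loss distance from the uniform distribution. The complete network attains this limit. In particular, for symmetric unimodal deviations on $[-1,1]$, a budget $\Gamma\ge1/(2\gamma^2)$ keeps the expected loss per node at most $\gamma$ on networks of any size, with no added capacity.

Two questions remain open at the threshold itself. For exactly uniform deviations, we have shown that the worst loss per node is $\Omega(1/\Gamma)$ and $O(1/\sqrt\Gamma)$, but we have not determined its order. We also do not know whether a budget of order $\sqrt n$ gives feasibility with high probability when the margin $\varepsilon$ is removed. Finally, our bounds do not explain the particular experiment of Atamtürk and Zhang: their solutions need not be centered, and for uniform deviations Theorem 1 improves on the trivial bound only when $\Gamma>8$.

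## References

Atamtürk, A., M. Zhang. 2007. Two-stage robust network flow and design under demand uncertainty. *Oper. Res.* **55** 662–673.

Bertsimas, D., M. Sim. 2004. The price of robustness. *Oper. Res.* **52** 35–53.

Bertsimas, D., D. den Hertog, J. Pauphilet. 2021. Probabilistic guarantees in robust optimization. *SIAM J. Optim.* **31** 2893–2920.

Chen, X., J. Zhang, Y. Zhou. 2015. Optimal sparse designs for process flexibility via probabilistic expanders. *Oper. Res.* **63** 1159–1176.

Cherkassky, B. V. 1977. A solution of a problem on multicommodity flows in a network (in Russian). *Ekonomika i Matematicheskie Metody* **13** 143–151.

Chou, M. C., G. A. Chua, C.-P. Teo, H. Zheng. 2011. Process flexibility revisited: The graph expander and its applications. *Oper. Res.* **59** 1090–1105.

Dharmadhikari, S., K. Joag-Dev. 1988. *Unimodality, Convexity, and Applications*. Academic Press, Boston.

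Karger, D. R. 1999. Random sampling in cut, flow, and network design problems. *Math. Oper. Res.* **24** 383–413.

Karger, D. R., C. Stein. 1996. A new approach to the minimum cut problem. *J. ACM* **43** 601–640.

Li, W., X. Niu, Y. Wei, J. Xu. 2026. Optimality of random regular graphs in sparse network designs. arXiv:2606.14995.

Lovász, L. 1976. On some connectivity properties of Eulerian graphs. *Acta Math. Acad. Sci. Hungar.* **28** 129–138.

Ok, S., C. Thomassen. 2017. On the minimum number of spanning trees in $k$-edge-connected graphs. *J. Graph Theory* **84** 286–296.

Pinelis, I. 1998. Optimal tail comparison based on comparison of moments. *High Dimensional Probability*. Birkhäuser, Basel, 297–314.

Prékopa, A., E. Boros. 1991. On the existence of a feasible flow in a stochastic transportation network. *Oper. Res.* **39** 119–129.

Räcke, H. 2008. Optimal hierarchical decompositions for congestion minimization in networks. *Proc. 40th ACM Sympos. Theory Comput.*, 255–264.

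Schrijver, A. 2003. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, Berlin.

Shaked, M., J. G. Shanthikumar. 2007. *Stochastic Orders*. Springer, New York.

Shephard, G. C. 1974. Combinatorial properties of associated zonotopes. *Canad. J. Math.* **26** 302–321.

Wang, X., J. Zhang. 2015. Process flexibility: A distribution-free bound on the performance of $k$-chain. *Oper. Res.* **63** 555–571.
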